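\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\LOp}{\mathscr{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\At}{\tilde{\mathcal{A}}}
\newcommand{\Adc}{\mathcal{A}^{\mathrm{dc}}}
\newcommand{\Bdc}{\mathcal{B}^{\mathrm{dc}}}
\newcommand{\Acl}{\mathcal{A}^{\mathrm{cl}}}
\newcommand{\BA}{\mathfrak{A}}
\newcommand{\BR}{\mathfrak{R}}
\newcommand{\BC}{\mathfrak{C}}
\newcommand{\Rdc}{\mathfrak{R}^{\mathrm{dc}}}
\newcommand{\Ku}{\mathring{\mathfrak{K}}}
\newcommand{\Kb}{\mathcal{K}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

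\title{An elementary proof of the Riesz-spectral property\\
for late-lumping observer-based state feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-input boundary control systems in feedback with a finite-dimensional
observer are studied. The desired dynamics are assumed to be discrete and
Riesz-spectral with simple eigenvalues, and the input has to satisfy a
summability condition. A theorem of Riesmeier and Woittennek asserts that the
closed-loop operator is then Riesz-spectral, has compact resolvent and
generates a $C_0$-semigroup. The first two assertions will be proven under the
same assumptions, using Brouwer's theorem and linear algebra in place of a
perturbation theorem. The third assertion is false in this generality, as a
counterexample shows. It holds exactly when the real parts of the closed-loop
eigenvalues are bounded above. This is guaranteed if the desired dynamics
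generate a semigroup and are analytic, have bounded eigenvalue gaps, or have an
admissible input operator.
\end{abstract}

\section{Introduction}

This article deals with the closed loop formed by a boundary control system
and a finite-dimensional observer-based state feedback. Its purpose is a short,
self-contained proof of the main result of \citet[Theorem~4]{RWobs}. That
result states that, under the assumptions recalled in
Section~\ref{sec:assum}, the closed-loop operator is Riesz-spectral (RS), has
compact resolvent and generates a $C_0$-semigroup. An earlier result for
analytic systems is due to \citet{Curtain}.

The original proof introduces an auxiliary triangular operator by pole
placement, uses a Riesz basis of its eigenvectors, computes its adjoint
eigenvectors and transfers the assumptions to it. The conclusion is then drawn
from two lemmas of \citet{RWfb} and, through them, from the perturbation
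theorem of \citet{XuSallet}. None of these steps is needed here. After one
change of coordinates, each high-frequency eigenvector is obtained as a fixed
point in a finite-dimensional ball, and the remaining modes are split off by
the Cayley--Hamilton theorem. No zeros are counted and no contour integrals are
estimated.

This proves the RS property and the compactness of the resolvent at full
strength. \emph{The generation statement cannot be proven as printed, because
it is false.} It will be replaced by a necessary and sufficient condition. For
desired dynamics which generate a semigroup and are analytic, have bounded
eigenvalue gaps (as in the hyperbolic example of \citealp{RWobs}), or have an
admissible input operator, all three statements are recovered.

Several ingredients are known. The comparison of open-loop and closed-loop
modes, with square-summable errors, goes back to \citet{Sun} and
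\citet{XuSallet}. That finitely many modes may be disregarded in such a
comparison is a result of \citet{Guo}, see also \citet{GuoZwart}. The version
needed here is proven below by the argument of Fitting's lemma. Fixed-point
equations for perturbed eigenvectors are classical, cf.\ \citet{Stewart} and
\citet{BKU}. The change of coordinates is the output counterpart of the
transformation of \citet{Fattorini}, and is also used by
\citet[Lemma~3.2]{NP}. Loss of generation under unbounded perturbations of
finite rank was studied by \citet{LT}.

Section~\ref{sec:prelim} fixes the setting. In Section~\ref{sec:cl} the theorem
will be stated and proven. Section~\ref{sec:gen}, on which the proof does not
depend, discusses the generation condition and gives the counterexample.
Conclusions are drawn in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

This section recalls the closed loop and the assumptions of \citet{RWobs}.

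\subsection{Basic notation}

All spaces are complex, $\X$ is a separable Hilbert space, and $|\cdot|$ is the
Euclidean norm. The bounded operators from $\mathcal M$ to $\mathcal N$ form
the space $\LOp(\mathcal M,\mathcal N)$. The domain $D(\A)$ of an operator $\A$
carries the graph norm, and $s(\A)=\sup\Re\sigma(\A)$ is the spectral bound.
Diagonal operators on $l^2$ have their maximal domain.

An operator is \emph{discrete} if it has compact resolvent. A discrete operator
is \emph{RS} if the space has a Riesz basis of its generalized eigenvectors,
cf.\ \citet{GuoZwart}. As in \citet{RWobs}, simplicity of the eigenvalues is
not part of this notion.

\subsection{System structure}

The plant is the boundary control system
\begin{equation}
\label{eq:plant}
\dot x(t)=\BA x(t),\qquad u(t)=\BR x(t),\qquad y(t)=\BC x(t),
\end{equation}
with a closed operator $\BA:\X\supset D(\BA)\to\X$ and
$\BR,\BC\in\LOp(D(\BA),\C)$. The designed feedback gain is the sum of
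$\Ku\in\LOp(D(\BA),\C)$ and a bounded part $\Kb\in\LOp(\X,\C)$. It leads to the
desired boundary control system with the non-zero boundary
operator\footnote{The scaling constant $\varkappa$ of \citet{RWobs} is set to
one. Other values only rescale the $b_i$ and $M$ below.}
\[
\Rdc=\BR-\Ku-\Kb .
\]
The desired dynamics $\Adc$ are the restriction of $\BA$ to $\ker\Rdc$. The
corresponding input operator $\Bdc$ is characterized by
\begin{equation}
\label{eq:green}
\langle\BA x,h\rangle=\langle x,\A^{\mathrm{dc}*}h\rangle
+\langle\Bdc,h\rangle\,\Rdc x,
\qquad x\in D(\BA),\ h\in D(\A^{\mathrm{dc}*}).
\end{equation}

The observer, with state $p(t)\in\C^n$, and the implemented feedback read
\begin{equation}
\label{eq:obs}
\begin{gathered}
\dot p=A^{\mathrm o}p+B_2u+G_2y+L(\hat y-y),\qquad
\hat y=C^\Tr p+\hat c_uu+\hat c_yy,\\
u=\Ku x+K^\Tr p .
\end{gathered}
\end{equation}
Therefore, the closed-loop operator on $\X\times\C^n$ is
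\begin{equation}
\label{eq:cl}
\begin{aligned}
\Acl(x,p)&=(\BA x,\ \A_3x+A_4p),\\
D(\Acl)&=\{(x,p)\in D(\BA)\times\C^n\mid \Rdc x=K^\Tr p-\Kb x\},
\end{aligned}
\end{equation}
where\footnote{The term $-L\BC$, which stems from $\hat y-y$, is missing from
the formula for $\A_3$ displayed in \citet{RWobs}. Theorem~\ref{thm:main}
covers both versions.}
\[
\A_3=(B_2+\hat c_uL)\Ku+\big(G_2+(\hat c_y-1)L\big)\BC,\qquad
A_4=A^{\mathrm o}+LC^\Tr+(B_2+\hat c_uL)K^\Tr .
\]
In \citet{RWobs} the coefficients in \eqref{eq:obs} result from a modal
approximation. Their values do not matter for the proof, in which
$\A_3\in\LOp(D(\BA),\C^n)$, $A_4\in\C^{n\times n}$ and $K\in\C^n$ are
arbitrary.

\subsection{Properties of the involved operators}
\label{sec:assum}

Only two of the original assumptions are used. Those concerning the observer
dynamics can be dropped.

\begin{assum}
\label{as:spec}
$\Adc$ is discrete and RS, and its eigenvalues $\{\lambda_i\}_{i=1}^\infty$ are
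simple.
\end{assum}

Thus $|\lambda_i|\to\infty$, and there is a Riesz basis of eigenvectors
$\{\varphi_i\}$ with biorthogonal sequence $\{\varphi_i^*\}$. Put
\[
b_i=\langle\Bdc,\varphi_i^*\rangle,\qquad
d_i=\min_{j\ne i}|\lambda_i-\lambda_j|,\qquad
D_i=\{z\in\C\mid |z-\lambda_i|<d_i/3\}.
\]

\begin{assum}
\label{as:sum}
There is a constant $M$ with
\[
\sum_{i=1}^\infty\Big|\frac{b_i}{\lambda-\lambda_i}\Big|^2\le M
\qquad\text{for all }\lambda\notin\bigcup_{i=1}^\infty D_i .
\]
\end{assum}

\section{Closed-loop analysis}
\label{sec:cl}

First, the unbounded coupling $\A_3$ will be removed. The spectral properties
are then derived from the resulting modal representation.

\subsection{Modal representation}

The coordinates $x_i=\langle x,\varphi_i^*\rangle$ identify $\X$ with $l^2$, up
to an equivalent norm, and $\Adc$ with $\operatorname{diag}(\lambda_i)$. By
\eqref{eq:green}, $(\BA x)_i=\lambda_ix_i+b_i\Rdc x$. For $x\in\X$ and $v\in\C$
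it follows that
\begin{equation}
\label{eq:dom}
x\in D(\BA)\text{ and }\Rdc x=v
\quad\Longleftrightarrow\quad (\lambda_ix_i+b_iv)_i\in l^2 .
\end{equation}
To see ``$\Leftarrow$'', take $z\in D(\BA)$ with $\Rdc z=v$. Then
$(\lambda_i(x_i-z_i))_i\in l^2$, so $x-z\in D(\Adc)=\ker\Rdc$.

The Riesz representation theorem in $D(\BA)$, applied to each row of $\A_3$,
gives
\[
\A_3=F_1\BA+F_0,\qquad F_0,F_1\in\LOp(\X,\C^n).
\]
The new state is $w=(x,q)\in\Hs=l^2\times\C^n$ with $q=p-F_1x$. This
transformation is boundedly invertible and takes $\Acl(x,p)$ to
$(\BA x,\,F_0x+A_4p)$. Define $\Gamma\in\LOp(\Hs,\C^{n+1})$ by
\[
\Gamma w=(K^\Tr p-\Kb x,\ F_0x+A_4p),\qquad p=q+F_1x .
\]
Moreover, for $\xi=(\xi_0,\xi')\in\C\times\C^n$, define entry by entry
\[
\Lambda w=\big((\lambda_ix_i)_i,\,0\big),\qquad
B\xi=\big((b_i\xi_0)_i,\,\xi'\big).
\]
By \eqref{eq:cl} and \eqref{eq:dom}, $\Acl$ is similar to
\begin{equation}
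\label{eq:modal}
\At w=\Lambda w+B\Gamma w,\qquad
D(\At)=\{w\in\Hs\mid \Lambda w+B\Gamma w\in\Hs\}.
\end{equation}
Let $e_j=(\varphi_j,0)$ be the $j$-th unit vector of $l^2\subset\Hs$. Since
$\Gamma$ consists of $n+1$ bounded functionals, the numbers
$\eps_j=|\Gamma e_j|$ are square-summable.

\subsection{Properties of the closed-loop system}

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{as:spec} and \ref{as:sum} hold.
\begin{enumerate}
\item[(i)] $\Acl$ has compact resolvent and is RS. More precisely, it is
similar to the direct sum of a finite matrix and a diagonal operator.
\item[(ii)] $\Acl$ generates a $C_0$-semigroup if and only if
$s(\Acl)<\infty$. In this case the growth bound equals $s(\Acl)$.
\item[(iii)] The condition in (ii) is satisfied whenever
\begin{equation}
\label{eq:G}
\sup_i\big(\Re\lambda_i+c\,|b_i|\big)<\infty\qquad\text{for some }c>0 .
\end{equation}
\end{enumerate}
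\end{thm}

\begin{proof}
It suffices to consider $\At$.

\emph{Step 1: Estimates on the disks.}
For $\mu$ in the closed disk $\overline{D_j}$ and $i\neq j$,
\[
\tfrac23|\lambda_j-\lambda_i|\le|\mu-\lambda_i|
\le\tfrac43|\lambda_j-\lambda_i| .
\]
Hence the disks move to infinity as $j\to\infty$, and only those $j$ with
$|\mu|\ge1$ on $\overline{D_j}$ are considered from now on. Furthermore, the
point $\zeta_j=\lambda_j+d_j/3$ lies in none of the open disks, and
$|\zeta_j-\lambda_i|\le2|\mu-\lambda_i|$. Assumption~\ref{as:sum} at $\zeta_j$
therefore gives
\begin{equation}
\label{eq:bounds}
|b_j|\le\sqrt M\,\frac{d_j}{3},\qquad
\sum_{i\ne j}\ \max_{\mu\in\overline{D_j}}
\Big|\frac{b_i}{\mu-\lambda_i}\Big|^2\le4M .
\end{equation}
Consequently, the operator $S_j(\mu):\C^{n+1}\to\Hs$,
\[
S_j(\mu)\xi=\sum_{i\ne j}\frac{b_i\xi_0}{\mu-\lambda_i}\,e_i
+\Big(0,\frac{\xi'}{\mu}\Big),
\]
depends continuously on $\mu\in\overline{D_j}$ and has norm at most
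$\kappa=\max\{1,2\sqrt M\}$. For any points $\nu_j\in\overline{D_j}$ and any
$\xi$, the bounded sequence $S_j(\nu_j)\xi$ tends to zero in each coordinate,
hence weakly. As $\Gamma$ has finite rank,
\[
\eta_j=\max_{\mu\in\overline{D_j}}\|\Gamma S_j(\mu)\|\to0 .
\]
Fix $N$ so large that $\eta_j\le\frac12$ for $j>N$ and
$\sum_{j>N}(2\kappa\eps_j)^2<1$. In particular, $\sqrt M\eps_j<\frac14$ for
$j>N$.

\emph{Step 2: Eigenvectors.}
Let $j>N$. For $\xi$ in the ball $|\xi|\le2\eps_j$ put
\[
\mu(\xi)=\lambda_j+b_j\xi_0,\qquad \psi(\xi)=e_j+S_j(\mu(\xi))\,\xi ,
\]
where $\mu(\xi)\in D_j$ by \eqref{eq:bounds}. By construction,
$\Lambda\psi(\xi)+B\xi=\mu(\xi)\psi(\xi)$ holds in every entry. The continuous
map $\xi\mapsto\Gamma\psi(\xi)$ sends the ball into itself, because
$|\Gamma\psi(\xi)|\le\eps_j+\frac12|\xi|$. By Brouwer's theorem, a continuous
self-map of a closed ball in $\C^{n+1}$ has a fixed point. Let $\mu_j$ and
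$\psi_j$ be the values of $\mu$ and $\psi$ at such a point. Then
\eqref{eq:modal} shows that $\psi_j\in D(\At)$ and
\begin{equation}
\label{eq:eig}
\At\psi_j=\mu_j\psi_j,\qquad
\|\psi_j-e_j\|\le2\kappa\eps_j,\qquad
|\mu_j-\lambda_j|\le2\eps_j|b_j| .
\end{equation}
Let $T$ map $e_j$ to $\psi_j$ for $j>N$ and fix the other $N+n$ unit vectors of
$\Hs$. Then $\|T-I\|^2\le\sum_{j>N}(2\kappa\eps_j)^2<1$, so $T$ is invertible.
Thus $\{\psi_j\}_{j>N}$ is a Riesz basis of a closed subspace $Y$ of finite
codimension.

\emph{Step 3: Resolvent.}
Fix one $j>N$ and put $\zeta=\zeta_j$. The operator $S=(\zeta-\Lambda)^{-1}B$
is given by $S\xi=S_j(\zeta)\xi+(3b_j\xi_0/d_j)e_j$, so that
$\|\Gamma S\|\le\eta_j+\sqrt M\eps_j<1$. Hence $I-S\Gamma$ has the bounded
inverse $I+S(I-\Gamma S)^{-1}\Gamma$. For every $w\in\Hs$ one has, entry by
entry, $\zeta w-\Lambda w-B\Gamma w=(\zeta-\Lambda)(I-S\Gamma)w$. Therefore,
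$\zeta-\At$ has the inverse
\[
R=(I-S\Gamma)^{-1}(\zeta-\Lambda)^{-1}.
\]
Like the diagonal operator $(\zeta-\Lambda)^{-1}$, it is compact and injective
and has dense range.

\emph{Step 4: Remaining modes.}
By \eqref{eq:eig}, $R\psi_j=r_j\psi_j$ with $r_j=(\zeta-\mu_j)^{-1}\to0$. So
$R$ induces a map on the finite-dimensional space $\Hs/Y$. This map has dense
range and is thus invertible. Its characteristic polynomial $\chi$ satisfies
$\chi(0)\ne0$ and, by the Cayley--Hamilton theorem, $\chi(R)\Hs\subset Y$.

Since $\chi(r_j)\to\chi(0)$, the set $J=\{j>N\mid\chi(r_j)\ne0\}$ omits only
finitely many indices, and $\inf_{j\in J}|\chi(r_j)|>0$. Let $Z$ be the closed
span of $\{\psi_j\}_{j\in J}$. Then $\chi(R)$ maps $Y$ into $Z$, and $Z$
bijectively onto itself. So $P=\chi(R)^2$ maps $\Hs$ into $Z$, and for each
$w\in\Hs$ there is exactly one $z\in Z$ with $Pz=Pw$. This means
\[
\Hs=E\oplus Z,\qquad E=\ker P,\qquad \dim E=\operatorname{codim}Z<\infty .
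\]
Both summands are closed and invariant under $R$, and $R$ is invertible on $E$
because it is injective. Hence $\At=\zeta-R^{-1}$ is similar to
$A_0\oplus\operatorname{diag}(\mu_j)_{j\in J}$, where $A_0=\At|_E$. A Jordan
basis of $A_0$ together with $\{\psi_j\}_{j\in J}$ is a Riesz basis of
generalized eigenvectors. This proves (i).

\emph{Step 5: Generation.}
The spectral bound of a generator is never $+\infty$. Conversely, if
$s(\At)<\infty$, then the above direct sum generates
$e^{tA_0}\oplus\operatorname{diag}(e^{t\mu_j})$, whose growth bound is
$s(\At)$. This proves (ii). Finally, \eqref{eq:eig} gives
$\Re\mu_j\le\Re\lambda_j+c|b_j|$ as soon as $2\eps_j\le c$, which proves (iii).
\end{proof}

\section{Semigroup generation}
\label{sec:gen}

In this section, condition \eqref{eq:G} will be verified for three classes of
systems. Afterwards, it will be shown that it cannot be omitted.

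\subsection{Analytic and hyperbolic systems}

\begin{cor}
\label{cor:classes}
Let Assumptions~\ref{as:spec} and \ref{as:sum} hold, and let $\Adc$ generate a
$C_0$-semigroup $\mathcal T$. Suppose that
(a)~$\sup_id_i<\infty$, or (b)~$\mathcal T$ is analytic, or
(c)~$\Bdc$ is admissible for $\mathcal T$.
Then $\Acl$ is a discrete RS operator and generates a $C_0$-semigroup.
\end{cor}

\begin{proof}
Choose $\omega\ge0$ such that $s_i=\omega-\Re\lambda_i\ge1$ for all $i$. For
\eqref{eq:G} it suffices that $|b_i|=O(s_i)$. In case (a) this is immediate
from \eqref{eq:bounds}. In case (b) the spectrum lies in a sector, so
$|\lambda_i|=O(s_i)$, and \eqref{eq:bounds} applies with
$d_i\le|\lambda_i-\lambda_1|$ for $i\ge2$. In case (c) the map
$f\mapsto\int_0^1\mathcal T(t)\Bdc f(t)\,dt$ is bounded from $L^2(0,1)$ to
$\X$. Its $i$-th coordinate is a functional with squared norm
\[
|b_i|^2\int_0^1e^{2t\Re\lambda_i}\,dt\ \ge\ |b_i|^2\,\frac{1-e^{-2}}{2s_i}.
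\]
These norms are uniformly bounded, so even $|b_i|^2=O(s_i)$.
\end{proof}

\paragraph{Application to the hyperbolic example.}
For the pneumatic system in \citet{RWobs}, the desired eigenvalues are the
zeros of
$(\lambda+\kappa_{\mathrm c})(e^{\lambda\tau}+\mu_{\mathrm c}e^{-\lambda\tau})$,
with positive constants $\kappa_{\mathrm c},\mu_{\mathrm c},\tau$. Apart from
$-\kappa_{\mathrm c}$, they lie on a vertical line with spacing $\pi/\tau$.
Thus case (a) applies, and nothing beyond Assumptions~\ref{as:spec} and
\ref{as:sum} is required.

\subsection{Loss of generation}

Let $k_j=(K^\Tr F_1-\Kb)\varphi_j$ denote the first entry of $\Gamma e_j$. The
fixed point in Step~2 satisfies $|\xi-\Gamma e_j|\le2\eta_j\eps_j$. Hence
\begin{equation}
\label{eq:asym}
|\mu_j-\lambda_j-b_jk_j|\le2\eta_j\eps_j|b_j|,\qquad \eta_j\to0 .
\end{equation}
This shows that \eqref{eq:G} is the exact condition under which all operators
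of the form \eqref{eq:cl}, with given $\BA$ and $\Rdc$, are generators.

\begin{prop}
\label{prop:sharp}
Let $\BA$ and $\Rdc$ satisfy Assumptions~\ref{as:spec} and \ref{as:sum}, but
not \eqref{eq:G}. Then there is a $\Kb\in\LOp(\X,\C)$ such that the operator
\eqref{eq:cl} with $\A_3=0$ does not generate a $C_0$-semigroup.
\end{prop}

\begin{proof}
Choose $j_1<j_2<\dots$ with $\Re\lambda_{j_m}+2^{-m}|b_{j_m}|\ge m$. With
$F_0=F_1=0$ one has $k_j=-\Kb\varphi_j$ and $\eps_j=|k_j|$. Choose $\Kb$ such
that $|k_{j_m}|=2^{1-m}$, $b_{j_m}k_{j_m}\ge0$, and $k_j=0$ for all other $j$.
By \eqref{eq:asym}, $\Re\mu_{j_m}\ge m$ for all large $m$.
\end{proof}

\paragraph{Counterexample.}
Generation can fail even if the design of \citet{RWobs} is followed exactly,
and the plant and both desired dynamics are exponentially stable.

Let $\X=l^2$, with entries $x(m)$ and unit vectors $\delta_m$, $m\ge1$. Put
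$\alpha_m=-1+4^m\mathrm i$ and $\gamma=(2^{-m})_m$. Let $D(\BA)$ consist of
those $x\in l^2$ for which $(\alpha_mx(m)+3^mu)_m\in l^2$ for some, necessarily
unique, $u\in\C$. Define
\[
\BA x=(\alpha_mx(m)+3^mu)_m,\qquad \BR x=u,\qquad
\BC x=\langle\BA x,\gamma\rangle .
\]
Since $(3^m/\alpha_m)_m\in l^2$, this is a boundary control system, and its
system operator is the generator $\A=\operatorname{diag}(\alpha_m)$. The
adjoint system is defined on the pairs $(h,v)$ with $h+v\gamma\in D(\A^*)$. As
$\gamma\notin D(\A^*)$, the input $v$ is determined by $h$. So the adjoint is a
boundary control system too, as required in \citet{RWobs}.

Let the unbounded parts of the feedback gain and the observer gain be zero.
Then both intermediate system operators of \citet{RWobs} equal $\A$, which has
simple eigenvalues. As bounded parts take $\Kb x=-x(1)$ and
$\mathcal L=\delta_1$. Being bounded, both gains are admissible.

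The operator $\Adc x=(\alpha_mx(m)-3^mx(1))_m$ has the eigenvalues and
eigenvectors
\[
\lambda_1=\alpha_1-3,\quad
\varphi_1=\Big(\frac{3^m}{\alpha_m-\lambda_1}\Big)_m,
\qquad
\lambda_m=\alpha_m,\quad\varphi_m=\delta_m\quad(m\ge2).
\]
Because $\varphi_1\in l^2$ and $\varphi_1(1)=1$, these vectors form a Riesz
basis, in which $\Adc$ is diagonal. Thus Assumption~\ref{as:spec} holds.
Moreover, $b_m=3^m-3\varphi_1(m)=3^m+o(1)$ for $m\ge2$. Outside the disks one
has $|\lambda-\lambda_m|\ge d_m/3\ge4^{m-1}$ for all $m$, so
Assumption~\ref{as:sum} holds as well.

The desired observer error dynamics $\A+\mathcal L\BC$ have the adjoint
$h\mapsto(\overline{\alpha_m}h(m)+2^{-m}\overline{\alpha_m}h(1))_m$, which has
the same triangular form. Hence they are also discrete and RS, with the simple
eigenvalues $\frac32\alpha_1,\alpha_2,\alpha_3,\dots$ All assumptions of
\citet{RWobs} are therefore met.

The modal approximation of order $n=1$ uses the eigenvector $\delta_1$ of $\A$.
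It gives $K=\Kb\delta_1=-1$ and $L=\langle\mathcal L,\delta_1\rangle=1$, while
$G_2=\hat c_y=0$ because the observer gain has no unbounded part. So
$\A_3=-\BC$, and one may take $F_1=-\langle\cdot,\gamma\rangle$ and $F_0=0$.
For $j\ge2$ this yields $\Gamma e_j=2^{-j}(1,-A_4)$, and \eqref{eq:asym}
becomes
\[
\mu_j=-1+4^j\mathrm i+\big(1+o(1)\big)\big(\tfrac32\big)^j .
\]
Thus $\Re\mu_j\to\infty$, and $\Acl$ does not generate a $C_0$-semigroup.

In the original proof, generation is taken from Lemma~3.2 of \citet{RWfb},
which claims it for every bounded feedback. The above desired system violates
\eqref{eq:G}, so Proposition~\ref{prop:sharp} with $K=0$ shows that this part
of the lemma also needs an additional hypothesis.

\section{Conclusion}
\label{sec:concl}

Under Assumptions~\ref{as:spec} and \ref{as:sum}, the closed loop with a
finite-dimensional observer is shown to be discrete and similar to the direct
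sum of a matrix and a diagonal operator. The proof needs no perturbation
theorem, no auxiliary pole placement and no assumption on the observer
dynamics. Semigroup generation does not follow from these assumptions alone. It
holds, together with the spectrum-determined growth condition, precisely when
$s(\Acl)<\infty$. This is ensured by \eqref{eq:G} and, in particular, for the
analytic and hyperbolic systems covered by Corollary~\ref{cor:classes}.

\end{document}
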